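\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\usepackage{enumitem,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\def\bN{\mathbb{N}}
\def\bR{\mathbb{R}}
\def\bZ{\mathbb{Z}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cO{\mathcal{O}}
\def\cP{\mathcal{P}}
\def\cS{\mathcal{S}}
\def\NN{\mathcal{NN}}
\def\MB{\mathcal{MB}}
\def\Ba{{\boldsymbol{a}}}
\def\Bc{{\boldsymbol{c}}}
\def\Be{{\boldsymbol{e}}}
\def\Bs{{\boldsymbol{s}}}
\def\Bx{{\boldsymbol{x}}}
\def\By{{\boldsymbol{y}}}
\def\Bll{{\boldsymbol{\ell}}}
\def\Bnu{{\boldsymbol{\nu}}}
\def\Bphi{{\boldsymbol{\phi}}}
\DeclareMathOperator{\dist}{dist}

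\begin{document}
\title{A short proof of the approximation rates of deep ReLU neural networks for anisotropic and mixed smooth functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang and Fan proved that ReLU networks of width $W$ and depth $L$ approximate the anisotropic Besov space $\cB^\Bs_{q,\infty}([0,1]^d)$ in $L^p$ at the rate $\cO((WL)^{-2\tilde s})$ whenever $\tilde s=(\sum_j s_j^{-1})^{-1}>1/q-1/p$. We give a short proof of this theorem, quoting only the univariate Whitney inequality. An adaptive piecewise polynomial approximant with $\cO(n)$ pieces is described by a single sequence of $\cO(n)$ moves, each taken from a fixed finite set of linear maps. The network stores checkpoints along this sequence and replays the stretch that it needs. No encoding of sparse vectors and no case analysis over scales is required. The same argument gives the sharper rate $\cO((W^2L^2\log W)^{-\tilde s})$, and it yields the companion theorem for mixed smoothness with a smaller logarithmic factor.
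\end{abstract}

\section{Introduction}

One explanation for the success of deep learning is that deep networks represent functions economically. A standard way to make this precise is to estimate
\[
\sup_{f\in\mathcal F}\ \inf_{g\in\NN(W,L)}\|f-g\|_{L^p([0,1]^d)},
\]
where $\mathcal F$ is a ball in a smoothness space and $\NN(W,L)$ consists of the ReLU networks of width $W$ and depth $L$.

For isotropic smoothness $s$, the work of \citet{yarotsky2018,yarotsky2020,lu2021} led to the super approximation rate $(WL)^{-2s/d}$ on H\"older balls, up to logarithms. The finer rate $(W^2L^2\log W)^{-s/d}$ is due to \citet{shen2022} for $s\le1$ and to \citet{nagler2026} for all $s$. The problem is harder when smoothness is measured in $L^q$ with $q<p$, because the approximation must then be adaptive. \citet{siegel2023} solved this case for fixed width, and \citet{yang2025} obtained $(WL)^{-2s/d}$ for general width and depth.

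These exponents deteriorate with the dimension, which motivates anisotropic and mixed smoothness. Sparse networks were analyzed in these settings by \citet{suzuki2019,suzuki2021}. \citet{yangfan2026} then established the super approximation rate, and theirs is the only proof of it that we know. Following Siegel and Yang, they build one network for each scale of a multiscale expansion. They import an encoding theorem for integer vectors, with a sparse and a dense regime \citep[Theorem 4.6]{yang2025}. They tune five parameters per scale over four ranges of scales, and then repeat the construction in several prime bases to repair it near the cell boundaries.

We give a proof that treats all scales at once and needs none of these devices. It has three parts.
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item Bisect the cube until every local error is below one threshold. A depth-first tour of the resulting tree describes an approximant of accuracy $n^{-\tilde s}$ by $\cO(n)$ moves from a fixed finite set of linear maps.
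\item A network with if-then gates can look up one of $W^2L$ checkpoints of the tour and replay the next $L\log W$ moves. So we can afford $n\asymp W^2L^2\log W$.
\item One general lemma replaces the gates by ReLUs.
\end{enumerate}

Several ingredients have known sources. Adaptive partitions and their encoding with $\cO(n)$ bits go back to \citet{birman1967}; see also \citet{cohen2001}, and \citet{liu2024} for tree approximation by networks. Storing coarse data exactly and packing corrections into digits is the idea of \citet{yarotsky2018,yarotsky2020}, which \citet{nagler2026} develops further on uniform grids. \citet{vardi2022} likewise cut sorted data into blocks. Digit extraction comes from \citet{bartlett1998,bartlett2019}, and repair by medians from \citet{lu2021,siegel2023}. Our contribution is to turn the whole adaptive approximant into one sequence of linear moves, so that it is as easy to decode as a function on a uniform grid.

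Section \ref{sec:spaces} defines the function spaces, Section \ref{sec:results} states the theorems, and Section \ref{sec:proofs} proves them.

We write $\Omega=[0,1]^d$, $\|\cdot\|_p=\|\cdot\|_{L^p(\Omega)}$, $[i:j]=\{i,\dots,j\}$ and $\log=\log_2$. Constants denoted by $C$, or implied by $\lesssim$, $\asymp$ and $\cO$, depend only on $p,q,d$ and the smoothness.

\section{Anisotropic and mixed smooth Besov spaces}\label{sec:spaces}

Fix $\Bs\in(0,\infty)^d$ and put $k_j=\lfloor s_j\rfloor+1$. For $h>0$, let
\[
\Delta_h^jf(\Bx)=\sum_{i=0}^{k_j}(-1)^{k_j-i}\binom{k_j}{i}f(\Bx+ih\Be_j)\quad\text{if }x_j+k_jh\le1,
\]
and $\Delta_h^jf(\Bx)=0$ otherwise. For $J\subseteq[1:d]$, set
\[
|f|_J=\sup_{h_j>0,\ j\in J}\Big\|\Big(\prod_{j\in J}h_j^{-s_j}\Delta^j_{h_j}\Big)f\Big\|_q,\qquad |f|_\emptyset=\|f\|_q.
\]
The anisotropic and the mixed smooth Besov norms are
\[
\|f\|_{\cB^\Bs_q}=\sum_{|J|\le1}|f|_J,\qquad \|f\|_{\MB^s_q}=\sum_{J\subseteq[1:d]}|f|_J,
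\]
where $\Bs=(s,\dots,s)$ in the second case. These are the norms used by \citet{yangfan2026}. They have third index $\infty$, so upper bounds for them hold for every third index.

The $L^\infty$ norm is the essential supremum. For $p=\infty$, the theorems below show that $f$ has a continuous representative, for which the bounds hold at every point.

\section{Approximation by deep neural networks}\label{sec:results}

Let $\sigma(t)=\max\{t,0\}$ act coordinatewise. The class $\NN(W,L)$ consists of the functions
\[
A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,
\]
where the $A_i$ are affine and each of the $L$ hidden layers has at most $W$ neurons. Since $t=\sigma(t)-\sigma(-t)$, these classes of real-valued functions increase with $W\ge2$ and $L$.

\subsection{Anisotropic Besov space}

Define the mean smoothness $\tilde s$ by $1/\tilde s=\sum_{j=1}^d1/s_j$.

\begin{theorem}\label{thm:aniso}
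Let $\Bs\in(0,\infty)^d$ and $1\le p,q\le\infty$ satisfy $\tilde s>1/q-1/p$. There is $C=C(\Bs,p,q,d)$ such that, for all $W,L\ge C$ and all $f\in\cB^\Bs_q$,
\[
\inf_{g\in\NN(W,L)}\|f-g\|_p\le C\|f\|_{\cB^\Bs_q}\,(W^2L^2\log W)^{-\tilde s}.
\]
\end{theorem}

Dropping the factor $\log W$ gives the main theorem of \citet[Theorem 3.1]{yangfan2026}, who suggested that such a gain might be possible. Their lower bound (Theorem 3.2 there) is of order $\min\{W^2L^2\log(WL),W^3L^2\}^{-\tilde s}$. Hence Theorem \ref{thm:aniso} is sharp up to a constant when $W$ is bounded, and also when $L$ is at most a fixed power of $W$. Table \ref{tab} lists the closest results. Among them, \citet{nagler2026} keeps the weights bounded, whereas we do not control their size.

\begin{table}[htbp]
\centering
\begin{tabular}{cccc}\toprule
&\textbf{error}&\textbf{smoothness}&\textbf{range}\\\midrule
\citet{siegel2023}&$L^{-2s/d}$&isotropic&$s/d>1/q-1/p$\\
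\citet{yang2025}&$(WL)^{-2s/d}$&isotropic&$s/d>1/q-1/p$\\
\citet{nagler2026}&$(W^2L^2\log W)^{-s/d}$&isotropic&H\"older, $p=\infty$\\
\citet{yangfan2026}&$(WL)^{-2\tilde s}$&anisotropic&$\tilde s>1/q-1/p$\\
Theorem \ref{thm:aniso}&$(W^2L^2\log W)^{-\tilde s}$&anisotropic&$\tilde s>1/q-1/p$\\\bottomrule
\end{tabular}
\caption{Upper bounds in $L^p$ when smoothness is measured in $L^q$.}\label{tab}
\end{table}

\subsection{Mixed smooth Besov space}

\begin{theorem}\label{thm:mixed}
Let $s>0$ and $1\le p,q\le\infty$ satisfy $s>1/q-1/p$. There is $C=C(s,p,q,d)$ such that, for all $W,L\ge C$ and all $f\in\MB^s_q$,
\[
\inf_{g\in\NN(W,L)}\|f-g\|_p\le C\|f\|_{\MB^s_q}\,(W^2L^2\log W)^{-s}(\log(WL))^{(d-1)(2s+1)}.
\]
\end{theorem}

Since $\log(WL)\le2\log W\log L$, this contains the bound $(WL)^{-2s}(\log W\log L)^{(d-1)(2s+1)}$ of \citet[Theorem 3.3]{yangfan2026}. Their upper bounds for compositions and for regression use only the statements of these two theorems, and we do not repeat those deductions.

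\section{Proofs of approximation results}\label{sec:proofs}

Throughout, $W\ge2$ and $L\ge1$ are integers. We construct networks in $\NN(CW,CL)$, and the theorems follow on replacing $W,L$ by $\lfloor W/C\rfloor,\lfloor L/C\rfloor$. We may assume that
\[
q\le p\quad\text{and}\quad q<\infty.
\]
Indeed, lowering $q$ does not increase the Besov norms. If $q>p$ we lower it to $p$, and if $q=p=\infty$ we lower it to a finite value for which the smoothness condition still holds.

\subsection{Preliminary constructions of neural networks}

Define the \emph{gate}
\[
\Gamma(u,v)=\begin{cases}v,&u\ge0,\\0,&u<0.\end{cases}
\]
In a \emph{gated network}, each neuron outputs $\Gamma(u,v)$, where the \emph{test} $u$ and the \emph{value} $v$ are affine functions of the previous layer. The output is affine in the last layer. Let $\cG(W,L)$ be the class of such networks with width at most $W$ and depth at most $L$. As $\Gamma(0,v)=v$, one neuron per layer carries a number forward. Thus gated networks can be composed, and they can be summed either side by side or one after another.

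Such units appear in \citet{fiat2019}, and \citet[Section 3.3]{yarotsky2017} already used a discontinuous activation as an intermediate device. Our first lemma is a gated form of the familiar fact that a network can store $W^2L$ numbers \citep{shen2019,daubechies2022}.

\begin{lemma}[Lookup]\label{lem:lookup}
If $N\le W^2L$, $t_1\le\dots\le t_N$ and $c_1,\dots,c_N\in\bR$, then the step function $z\mapsto\sum_{i=1}^N\Gamma(z-t_i,c_i)$ belongs to $\cG(W+2,2L)$.
\end{lemma}
\begin{proof}
Two neurons per layer carry $z$ and a running total. After padding with zero terms, it suffices to add $W^2$ terms to the total in two layers. Arrange these terms, in order, as $W$ rows of $W$ pairs $(t_{a,i},c_{a,i})$. Let $a(z)$ be the last row with $t_{a,1}\le z$, or $0$ if there is none, and put $t_{0,i}=c_{0,i}=0$. The first layer computes $\Gamma(z-t_{a,1},1)$ for $a\in[1:W]$. Every function $\psi$ of $a(z)$ is affine in this layer, since
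\[
\psi(a(z))=\psi(0)+\sum_{a=1}^W(\psi(a)-\psi(a-1))\,\Gamma(z-t_{a,1},1).
\]
So the second layer can produce the required sum, which equals
\[
\sum_{a<a(z)}\sum_{i=1}^Wc_{a,i}+\sum_{i=1}^W\Gamma(z-t_{a(z),i},c_{a(z),i}).\qedhere
\]
\end{proof}

We describe all other computations as programs on real registers, a common viewpoint for narrow networks (see, e.g., \citealp{bournez2026}). A \emph{step} acts on $\By\in\bR^r$ by checking $r$ affine inequalities $u_i(\By)\ge0$ and then applying an affine map $\bR^r\to\bR^r$ determined by the outcomes. A \emph{program} is a finite sequence of steps, which need not be equal. The next lemma extends the observation of \citet{bartlett2019} that one layer can read about $\log W$ digits.

\begin{lemma}[Programs]\label{lem:program}
A program with $r=\cO(1)$ and $\cO(L\log W)$ steps is computed by a network in $\cG(CW,CL)$.
\end{lemma}
\begin{proof}
It suffices to perform $\kappa=\lceil(\log W)/(2r)\rceil$ steps in two layers. These steps have $2^{r\kappa}$ conceivable sequences of outcomes $\omega$. If we follow the branches prescribed by $\omega$, then all $r\kappa$ tests and the final state $A_\omega\By$ are affine in the initial state $\By$. The first layer carries $\By$ and computes $\Gamma(u,1)$ for all these tests $u$ and all $\omega$.

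Let $e_\omega$ be the number of tests along $\omega$ whose outcome disagrees with $\omega$. It is affine in the first layer. It vanishes for the true sequence, and it is positive for any other, as one sees at the first step where the two differ. The second layer therefore gives the final state as $\sum_\omega\Gamma(-e_\omega,A_\omega\By)$, coordinatewise. The width is at most $r\kappa2^{r\kappa}+r\le2\cdot4^{r\kappa}\le2\cdot4^rW$.
\end{proof}

To return to ReLU networks we take a median of perturbed copies, as in \citet{lu2021,siegel2023,nagler2026}. Choosing the perturbations generically makes this work for any gated network. For $0<\theta<1/2$ and $\Ba\in[0,\theta]^d$, the map $\tau_{\theta,\Ba}(\Bx)=(1-\theta)\Bx+\Ba$ sends $\Omega$ into itself.

\begin{lemma}[Removal of gates]\label{lem:relu}
Suppose that $f\in L^p(\Omega)$ satisfies
\begin{equation}\label{eq:shift}
\lim_{\theta\to0}\ \sup_{\Ba\in[0,\theta]^d}\|f\circ\tau_{\theta,\Ba}-f\|_p=0.
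\end{equation}
Then $\inf_{g\in\NN(CW,CL)}\|f-g\|_p\le(2d+1)\|f-G\|_p$ for every $G\in\cG(W,L)$.
\end{lemma}
\begin{proof}
Once we prescribe which gates of $G$ are open, all tests and values become affine functions of $\Bx$. Only finitely many functions arise in this way. Let $H$ be a nonempty finite union of hyperplanes containing the zeros of the nonconstant ones. For $\delta>0$, on the set $\{\Bx\in\Omega:\dist(\Bx,H)\ge\delta\}$, the values are bounded and the negative tests are bounded away from zero. For large $M$, every gate satisfies
\[
\Gamma(u,v)=\sigma(v-M\sigma(-u))-\sigma(-v-M\sigma(-u))
\]
on this set. Hence $G$ agrees there with some $g_\delta\in\NN(3W,2L)$.

Fix $\theta$. Choose $\tau_i=\tau_{\theta,\Ba_i}$, $i\in[1:2d+1]$, so that no $\Bx$ has $\tau_i\Bx\in H$ for $d+1$ indices $i$. Almost every choice works. Indeed, the normals of any $d+1$ hyperplanes $\{\Bnu_i\cdot\Bx=\beta_i\}$ of $H$ obey a nontrivial relation $\sum_i\alpha_i\Bnu_i=0$. The equations $\Bnu_i\cdot\tau_i\Bx=\beta_i$ then force $\sum_i\alpha_i\Bnu_i\cdot\Ba_i=\sum_i\alpha_i\beta_i$, which is one of finitely many nontrivial linear conditions on $(\Ba_i)$.

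The median of the $2d+1$ numbers $\dist(\tau_i\Bx,H)$ is thus positive and continuous on $\Omega$. Let $\delta$ be its minimum, and let $g(\Bx)$ be the median of the numbers $g_\delta(\tau_i\Bx)$. The median is a maximum of minima over subsets of size $d+1$, and $\max\{a,b\}=a+\sigma(b-a)$, so $g\in\NN(CW,CL)$. For each $\Bx\in\Omega$, at least $d+1$ indices satisfy $g_\delta(\tau_i\Bx)=G(\tau_i\Bx)$, and $g(\Bx)$ lies between the least and the greatest of these values. Therefore
\[
\|f-g\|_p\le\sum_{i=1}^{2d+1}\|f-G\circ\tau_i\|_p\le\sum_{i=1}^{2d+1}\Big(\|f-f\circ\tau_i\|_p+(1-\theta)^{-d/p}\|f-G\|_p\Big).
\]
Now let $\theta\to0$.
\end{proof}

\subsection{Approximation of sums of piecewise polynomials}

Let $\cP$ be the space of polynomials of degree less than $k_j$ in each $x_j$, and let $K=\dim\cP$. A polynomial is stored in $K$ registers by its monomial coefficients.

A \emph{cutting sequence} is any sequence $j_1,j_2,\dots$ in $[1:d]$. It defines partitions $\cD_m$: we put $\cD_0=\{Q_0\}$ with $Q_0=[0,1)^d$, and obtain $\cD_m$ by halving each box of $\cD_{m-1}$ in direction $j_m$ into a lower and an upper child, both half-open. Let $\cS_m$ be the space of functions that agree with an element of $\cP$ on each box of $\cD_m$. If $F\in\cS_m$ and $Q$ is a union of boxes of $\cD_m$, then
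\begin{equation}\label{eq:scale}
\|F\|_{L^p(Q)}\lesssim2^{m(1/q-1/p)}\|F\|_{L^q(Q)}.
\end{equation}
For one box, this is the equivalence of norms on $\cP$ after rescaling. For a union, use $\|\cdot\|_{\ell^p}\le\|\cdot\|_{\ell^q}$.

The following proposition is the core of both theorems.

\begin{proposition}\label{prop:main}
Let $\lambda:=s-1/q+1/p>0$, and suppose that
\[
f=\sum_{m\ge0}f_m,\qquad f_m\in\cS_m,\qquad\|f_m\|_q\lesssim2^{-sm}.
\]
Then some $G\in\cG(CW,CL)$ satisfies $\|f-G\|_p\lesssim(W^2L^2\log W)^{-s}$. The constants do not depend on the cutting sequence.
\end{proposition}
\begin{proof}
By \eqref{eq:scale} we have $\|f_m\|_p\lesssim2^{-\lambda m}$, so $\|f\|_p\lesssim1$. Put
\[
B=L\lceil\log W\rceil,\qquad n=W^2LB,\qquad\rho=s+1/p,\qquad\eta=n^{-\rho},
\]
and note that $\log n\lesssim B$.

\medskip\noindent\textbf{Step 1: The tree.}
Let $E(Q)=\min_{P\in\cP}\|f-P\|_{L^p(Q)}$. For $Q\in\cD_m$ we have $E(Q)\le\sum_{i>m}\|f_i\|_{L^p(Q)}$. So \eqref{eq:scale} and Minkowski's inequality give
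\begin{equation}\label{eq:level}
\Big(\sum_{Q\in\cD_m}E(Q)^q\Big)^{1/q}\lesssim\sum_{i>m}2^{i(1/q-1/p)}\|f_i\|_q\lesssim2^{-\lambda m}.
\end{equation}
Counting boxes of all levels, we get for every $\epsilon>0$
\begin{equation}\label{eq:count}
\#\{Q:E(Q)>\epsilon\}\lesssim\sum_{m\ge0}\min\{2^m,\epsilon^{-q}2^{-\lambda qm}\}\lesssim\epsilon^{-1/\rho},
\end{equation}
because the two geometric sequences cross at $2^m=\epsilon^{-1/\rho}$.

Starting from $Q_0$, split a box $Q$ into its children whenever $E(Q)>\eta$. The resulting tree has $\cO(n)$ nodes by \eqref{eq:count}, and depth $m_0\lesssim\log n$ by \eqref{eq:level}. Its leaves partition $Q_0$.

\medskip\noindent\textbf{Step 2: Rounding.}
Let $\Bphi_Q\in\cP^K$ be the monomial basis in the coordinates that rescale $Q$ to $Q_0$, multiplied by $\eta|Q|^{-1/p}$. Then $\|\Bc\cdot\Bphi_Q\|_{L^p(Q)}\asymp\eta|\Bc|$ for $\Bc\in\bR^K$, where $|\Bc|$ is the maximum norm.

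Let $P_{Q_0}$ be a best approximation to $f$ on $Q_0$. For a child $Q'$ of a node $Q$, subtract $P_Q$ from a best approximation on $Q'$, and expand the difference in $\Bphi_{Q'}$. Round the coefficients to the nearest integers to get $\Bc_{Q'}\in\bZ^K$, and set
\[
P_{Q'}=P_Q+\Bc_{Q'}\cdot\Bphi_{Q'}.
\]
Each $P_Q$ differs from a best approximation by at most one rounding, so $\|f-P_Q\|_{L^p(Q)}\le E(Q)+C\eta$ at every node. Hence the function $S$ that equals $P_Q$ on each leaf $Q$ satisfies
\begin{equation}\label{eq:error}
\|f-S\|_p\lesssim n^{1/p}\eta=n^{-s}.
\end{equation}
Also $\eta|\Bc_{Q'}|\lesssim\|P_{Q'}-P_Q\|_{L^p(Q')}\lesssim E(Q)$, since $E(Q')\le E(Q)$ and $\eta<E(Q)$. Summing over the tree and using \eqref{eq:count} again,
\begin{equation}\label{eq:bits}
\sum_{Q'}\log(2+|\Bc_{Q'}|)\lesssim\sum_{E(Q)>\eta}\Big\lceil\log\frac{E(Q)}{\eta}\Big\rceil=\sum_{i\ge0}\#\{Q:E(Q)>2^i\eta\}\lesssim n.
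\end{equation}

\medskip\noindent\textbf{Step 3: The tour.}
Give each box an interval $I_Q=[t_Q,t_Q+|Q|)$: the root gets $[0,1)$, and the lower and upper children of $Q$ get the left and right halves of $I_Q$. Consider states $\By=(t,h,\Bphi,P)$ in the fixed space $\bR^2\times\cP^K\times\cP$, and put
\[
\By_Q=(t_Q,|Q|,\Bphi_Q,P_Q).
\]
For a child $Q'$ of $Q$ we have $\Bphi_{Q'}=M\Bphi_Q$. Here $M$ is one of $2d$ fixed invertible matrices, determined by the direction of the cut and the side of $Q'$. A \emph{move} is one of the linear maps
\[
\begin{array}{llll}
\text{advance:}&t\leftarrow t+h,\qquad&\text{zoom:}&(h,\Bphi)\leftarrow(h/2,M\Bphi),\\[2pt]
\text{double:}&P\leftarrow2P,&\text{add:}&P\leftarrow P+\phi_i\quad(i\in[1:K]),
\end{array}
\]
or the inverse of a zoom, double or add. There are $b=\cO(1)$ moves. To add $2c\phi_i$ to $P$, we can halve $P$, add $c\phi_i$, and double. Hence adding $\Bc\cdot\Bphi$ with $\Bc\in\bZ^K$ takes $\cO(\log(2+|\Bc|))$ moves.

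We define the tour of a node $Q$ recursively. It starts at $\By_Q$, and its net effect is to increase $t$ by $|Q|$. For a leaf, it is one advance. Otherwise, do the following for the lower child $Q'$ and then for the upper one:
\[
\text{zoom to }Q',\quad\text{add }\Bc_{Q'}\cdot\Bphi,\quad\text{tour }Q',\quad\text{subtract }\Bc_{Q'}\cdot\Bphi,\quad\text{undo the zoom}.
\]
By \eqref{eq:bits}, the tour of the root has $N\lesssim n$ moves. Its states $\By_0,\dots,\By_N$ have first coordinates $0=t_0\le\dots\le t_N=1$. For each leaf $Q$, the tour reaches $\By_Q$ and then advances $t$ across $I_Q$. Consequently,
\begin{equation}\label{eq:last}
\text{if $Q$ is a leaf and $z\in I_Q$, then the last state $\By_i$ with $t_i\le z$ is $\By_Q$.}
\end{equation}

\medskip\noindent\textbf{Step 4: The network.}
Let the input $\Bx$ lie in the leaf $Q$. We carry $\Bx$ through four stages.

\emph{(a) Address.} One step reads and deletes the leading binary digit of a register $\xi\in[0,1)$: it tests $2\xi\ge1$ and replaces $\xi$ by $2\xi-1$ or $2\xi$. Take a copy of $\Bx$ and set $z=0$. For $m=1,\dots,m_0$, read the next digit of coordinate $j_m$, and add $2^{-m}$ to $z$ if it is $1$. These digits tell us which child contains $\Bx$ at each level, so we end with $z\in I_Q$.

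\emph{(b) Lookup.} Label the moves $0,\dots,b-1$. Call $i\in[0:N-1]$ a checkpoint if $B$ divides $i$. Let $w_i\in[0,1)$ be the number whose base-$b$ digits list the $B$ moves after $\By_i$, or all remaining moves if there are fewer. There are $\cO(W^2L)$ checkpoints. Lemma \ref{lem:lookup}, applied to each coordinate with successive differences as the jumps, maps $z$ to $(\By,w)=(\By_i,w_i)$ for the last checkpoint $i$ with $t_i\le z$.

\emph{(c) Replay.} Repeat the following $B$ times. Let $a$ be the leading digit of $w$, and $A$ the move labeled $a$. If the first coordinate of $A\By$ is at most $z$, replace $(\By,w)$ by $(A\By,bw-a)$; otherwise do nothing. This is one step with at most $2b$ affine tests. The last state with first coordinate at most $z$ comes fewer than $B$ moves after the checkpoint. By \eqref{eq:last}, the replay therefore stops at $\By_Q$, which contains $P_Q$.

\emph{(d) Evaluation.} Let $\bar\Bx$ be $\Bx$ truncated to $m_1$ binary digits in each coordinate. For a register $v$, we compute $\bar x_jv$ in $m_1$ steps by adding up $2^{-i}v$ over the digits $i$ of $x_j$ that equal $1$. Thus $\cO(m_1)$ steps compute $P_Q(\bar\Bx)$ exactly. Since $\|P_Q\|_{L^p(Q)}\lesssim1$ and the sides of $Q$ are at least $2^{-m_0}\ge n^{-C}$, rescaling shows that the coefficients of $P_Q$ are at most $n^C$ in absolute value. So $|P_Q(\bar\Bx)-P_Q(\Bx)|\le n^C2^{-m_1}\le n^{-s}$ for a suitable $m_1\lesssim\log n$.

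Stages (a), (c) and (d) are programs with $\cO(1)$ registers and $\cO(B)$ steps. By Lemmas \ref{lem:lookup} and \ref{lem:program}, the four stages form a network $G\in\cG(CW,CL)$ with $|G-S|\le n^{-s}$ on $Q_0$. Together with \eqref{eq:error}, this proves the proposition.
\end{proof}

\subsection{Approximation of anisotropic Besov functions}

It remains to supply the standard multiscale expansion. We quote Whitney's inequality in one variable, in its averaged form \citep[Chapter 6, Theorem 4.2 with Lemma 5.1]{devore1993}. For $1\le q<\infty$, $k\in\bN$, a bounded interval $I$ and $F\in L^q(I)$, it states that
\[
\min_{\deg P<k}\|F-P\|_{L^q(I)}^q\le\frac{C(k,q)}{|I|}\int_0^{|I|}\int_{I\cap(I-kh)}\Big|\sum_{i=0}^k(-1)^i\binom kiF(x+ih)\Big|^q\,dx\,dh.
\]

Let $\Pi^j_\ell$ be the $L^2$-orthogonal projection, in the variable $x_j$ alone, onto the piecewise polynomials of degree less than $k_j$ on the dyadic intervals of length $2^{-\ell}$. On each interval it reproduces these polynomials and, by rescaling, is bounded on $L^q$ uniformly in $\ell$. Its error there is thus within a constant of the best one. Summing Whitney's inequality over the intervals and integrating in the other variables gives
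\begin{equation}\label{eq:whitney}
\|F-\Pi^j_\ell F\|_q\lesssim\sup_{0<h\le2^{-\ell}}\|\Delta_h^jF\|_q,\qquad F\in L^q(\Omega).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:aniso}]
Assume that $\|f\|_{\cB^\Bs_q}\le1$. List the numbers $is_j$, for $i\in\bN$ and $j\in[1:d]$, in nondecreasing order with multiplicity. Let $j_m$ be the index $j$ of the $m$-th entry; this is our cutting sequence. Suppose that direction $j$ occurs $\ell_j$ times among the first $m$ entries, and let $T$ be the next entry. Then $\ell_js_j\le T\le(\ell_j+1)s_j$ for all $j$. Hence $m=\sum_j\ell_j\le T/\tilde s$, and so $\ell_js_j\ge m\tilde s-s_j$.

The function $F_m=\Pi^1_{\ell_1}\cdots\Pi^d_{\ell_d}f$ lies in $\cS_m$. By telescoping and \eqref{eq:whitney},
\begin{equation}\label{eq:telescope}
\|f-F_m\|_q\lesssim\sum_{j=1}^d\|f-\Pi^j_{\ell_j}f\|_q\lesssim\sum_{j=1}^d2^{-\ell_js_j}\lesssim2^{-\tilde sm}.
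\end{equation}
So Proposition \ref{prop:main} applies with $s=\tilde s$, $f_0=F_0$ and $f_m=F_m-F_{m-1}$. Lemma \ref{lem:relu} then gives the theorem, once we check \eqref{eq:shift}.

The bound $\|f_m\|_p\lesssim2^{-\lambda m}$ is uniform over the unit ball, and each $\cS_m$ has finite dimension. Thus bounded subsets of $\cB^\Bs_q$ are relatively compact in $L^p$. The functions $f\circ\tau$ with $\tau=\tau_{\theta,\Ba}$ form such a subset, because $|\Delta^j_h(f\circ\tau)|\le|\Delta^j_{(1-\theta)h}f|\circ\tau$. As $\theta\to0$ they tend to $f$ in $L^q$, uniformly in $\Ba$, since $q<\infty$. By compactness they also tend to $f$ in $L^p$, which is \eqref{eq:shift}.
\end{proof}

\subsection{Approximation of mixed smooth Besov functions}

As in \citet{yangfan2026}, we split the usual tensor product expansion \citep{dung2018} into polylogarithmically many parts. We choose the parts so that each fits one cutting sequence.

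\begin{proof}[Proof of Theorem \ref{thm:mixed}]
Assume that $\|f\|_{\MB^s_q}\le1$ and put $\lambda=s-1/q+1/p$. For $\Bll\in\bN_0^d$, write $|\Bll|=\sum_j\ell_j$ and
\[
f_\Bll=\prod_{j=1}^d(\Pi^j_{\ell_j}-\Pi^j_{\ell_j-1})f,\qquad\Pi^j_{-1}=0.
\]
For $\ell_j\ge1$, the $j$-th factor equals $\Pi^j_{\ell_j}(\mathrm{Id}-\Pi^j_{\ell_j-1})$. Operators in different variables commute, so we may apply \eqref{eq:whitney} successively in these directions. Together with \eqref{eq:scale}, this gives
\[
\|f_\Bll\|_q\lesssim2^{-s|\Bll|},\qquad\|f_\Bll\|_p\lesssim2^{-\lambda|\Bll|}.
\]
The sum over $\Bll\in[0:m]^d$ is $\Pi^1_m\cdots\Pi^d_mf$, which tends to $f$ in $L^q$ as in \eqref{eq:telescope}. Hence $f=\sum_\Bll f_\Bll$ in $L^p$, and \eqref{eq:shift} follows by the same compactness argument as above.

Choose an integer $m^*\asymp\log(WL)$ such that $\sum_{|\Bll|>m^*}\|f_\Bll\|_p\lesssim(W^2L^2\log W)^{-s}$. Sort the remaining terms by $(\ell_2,\dots,\ell_d)$ into at most $R=(m^*+1)^{d-1}$ groups. For a given group, first cut each direction $j\ge2$ exactly $\ell_j$ times, and afterwards cut only direction $1$. The terms of the group have distinct $|\Bll|$ and satisfy $f_\Bll\in\cS_{|\Bll|}$, so Proposition \ref{prop:main} applies to their sum.

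For large $W$ and $L$ we have $R^2\le\max\{W,L\}$. If $W\ge L$, apply the proposition with $(W_0,L_0)=(\lceil W/R\rceil,L)$ and add the networks side by side. Otherwise, use $(W_0,L_0)=(W,\lceil L/R\rceil)$ and add them one after another. In both cases the sum $G$ lies in $\cG(CW,CL)$, and $W_0^2L_0^2\log W_0\gtrsim R^{-2}W^2L^2\log W$. Therefore
\[
\|f-G\|_p\lesssim R^{2s+1}(W^2L^2\log W)^{-s},
\]
and Lemma \ref{lem:relu} completes the proof.
\end{proof}

\end{document}
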